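# Limits of trust-region radius updates: worst-case complexity of all deterministic rules on convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a trust-region method can gain from the design of its radius update. We consider the basic method with exact Hessians, exact subproblem solutions and a fixed acceptance threshold. The radius may be any deterministic function of all values, gradients and Hessians observed so far.

For convex objectives with $\nu$-Hölder continuous Hessian, $0<\nu\le1$, in unrestricted dimension, we prove that every such rule has worst-case error at least $N^{-r(\nu)-o(1)}$ after $N$ iterations, where
$$r(\nu)=\max\Big\{1+\nu,\ \frac{(2\nu+1)(3\nu+2)}{4\nu+3}\Big\}.$$
For $\nu\le1/\sqrt2$ this matches the known rate of the classical fixed-factor update, whose exponent is therefore optimal among all deterministic rules. For Lipschitz continuous Hessians, every rule needs at least $\varepsilon^{-7/15+o(1)}$ iterations in the worst case. The classical update needs $\mathcal O(\varepsilon^{-1/2})$, and the oracle lower bound is only $\varepsilon^{-2/7}$.

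## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^p}f(x),$$
where $f$ is convex and its Hessian is Hölder continuous with exponent $\nu\in(0,1]$. The goal is a point whose value is within $\varepsilon$ of the minimum.

**The radius update problem.** Once the model and the subproblem solver are fixed, a trust-region method is essentially determined by its radius rule. Rieussec and Bastin [14] ask whether this rule affects the worst-case complexity. They give structural conditions under which it does not affect the first-order bound $\mathcal O(\varepsilon^{-2})$, and they examine five families of rules. In their setting that bound is already optimal, so a better rule has nothing to gain.

The question is more delicate for convex problems with exact Hessians. Sirotenko [15] proved that the classical update needs $\mathcal O(\varepsilon^{-1/(1+\nu)})$ iterations, whereas the lower bounds for general second-order methods are of order $\varepsilon^{-2/(4+3\nu)}$ [2, 7]. There is thus room for improvement. There is also a precedent, since gradient descent can be accelerated by the choice of step lengths alone [1].

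**Contributions.** We bound the performance of all deterministic radius rules at once, for exact Hessians, exact steps and a fixed acceptance threshold (Theorem 3.1). No structural condition is placed on the rule.

1. For $\nu\le1/\sqrt2$, the best complexity exponent of any such rule is exactly $1/(1+\nu)$, that of the classical update.
2. For $\nu>1/\sqrt2$, it is at least $(4\nu+3)/((2\nu+1)(3\nu+2))$. For $\nu=1$ it therefore lies between $7/15$ and $1/2$.
3. The same lower bound holds for regularised Newton steps with any deterministic choice of the regularisation parameter, under the same acceptance test.

**Relation to existing work.** The closest lower bounds are those of Jiang, Marumo, Jiang and Takeda [9]. They treat nonconvex problems and two restricted classes of radius policies, and they measure the cost of not knowing the problem constants. Their examples, like those of Cartis, Gould and Toint [3], prescribe derivatives along a slow run and interpolate them by a nonconvex function.

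For convex problems, the lower bounds known to us that apply to every radius rule are the general ones [2, 7]. For $\nu=1$, methods that use extrapolation attain the rate $N^{-3}$ [6] and, up to a logarithm, $N^{-7/2}$ [11]. We show that a deterministic radius rule cannot improve on the exponent $15/7$. A first-order counterpart is the optimality of the silver rate among predetermined step sizes [8]. The rules considered here are fully adaptive.

**What is new here.** Building the objective while the algorithm runs is the resisting-oracle technique of Nemirovski and Yudin [12]. The upper bound is due to [15]. The lower bound and the multiscale convex construction that proves it are new.

**Outline.** Section 2 fixes the algorithm, and Section 3 states the results. Section 4 constructs the objectives, Section 5 analyses one step, and Section 6 counts the iterations. Section 7 returns to individual mechanisms, and Section 8 concludes.

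**Notation.** Norms are Euclidean or spectral. We write $g_k=\nabla f(x_k)$, $H_k=\nabla^2f(x_k)$, $f^\star=\min f$ and $u_+=\max\{u,0\}$. The Hölder seminorm is $[\,\cdot\,]_\nu$.

## 2 Generic trust-region algorithm and radius rules

### 2.1 Basic trust-region algorithm (BTR)

We use the framework of [5, 14], with the Newton model and exact steps.

> **Algorithm 1.** Fix $\eta\in[0,1)$ and take $x_0=0$. For $k=0,1,\dots$:
>
> **Step 1: Radius.** Obtain $\Delta_k>0$ from the radius rule.
>
> **Step 2: Model minimisation.** Let $s_k$ minimise $m_k(s)=f(x_k)+g_k^\top s+\frac12s^\top H_ks$ subject to $\|s\|\le\Delta_k$.
>
> **Step 3: Acceptance.** Let $\rho_k=\big(f(x_k)-f(x_k+s_k)\big)/\mathrm{pred}_k$, where $\mathrm{pred}_k=m_k(0)-m_k(s_k)$. Set $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta$, and $x_{k+1}=x_k$ otherwise.

The optimality conditions of the subproblem [5] give
$$(H_k+\lambda_kI)s_k=-g_k\qquad\text{for some }\lambda_k\ge0. \tag{2.1}$$

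### 2.2 Assumptions on the function and on the rule

**Assumption f.CH** (convex, Hölder Hessian). The function $f$ is convex and twice continuously differentiable, and $[\nabla^2f]_\nu\le L$. The level set $\{f\le f(x_0)\}$ lies in the ball of radius $D$ about $x_0$.

**Assumption a.Det** (deterministic rule). The radius $\Delta_k$ is a function of the points evaluated so far, including $x_k$, and of the values, gradients and Hessians of $f$ at those points.

The rule may also depend on $\nu$, $L$, $D$, the dimension, the target accuracy and the iteration budget.

## 3 Worst-case complexity over all radius rules

**Theorem 3.1** (Lower bound). *Let $\nu\in(0,1]$, $\eta\in[0,1)$ and $\gamma>0$, and set*
$$r(\nu)=\max\Big\{1+\nu,\ \frac{(2\nu+1)(3\nu+2)}{4\nu+3}\Big\}.$$
*There is $N_0=N_0(\nu,\eta,\gamma)$ with the following property. For all $N\ge N_0$, all $L,D>0$ and every rule satisfying a.Det, there is a function satisfying f.CH, in dimension at most $N$, on which Algorithm 1 accepts its first $N$ steps and*
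$$f(x_N)-f^\star\ \ge\ LD^{2+\nu}N^{-r(\nu)-\gamma}.$$
*This function also satisfies $f(x_0)-f^\star\le LD^{2+\nu}$ and $\|\nabla^2f\|\le LD^\nu$ everywhere.*

The proof occupies Sections 4–6. Since
$$(2\nu+1)(3\nu+2)-(1+\nu)(4\nu+3)=2\nu^2-1,$$
we have $r(\nu)=1+\nu$ exactly when $\nu\le1/\sqrt2$.

The classical update needs $\mathcal O(\varepsilon^{-1/(1+\nu)})$ iterations without knowing $\nu$ or $L$ [15, Theorem 13]. For completeness, we record a cruder version of that argument which is uniform over our class.

**Proposition 3.2.** *Let $B=LD^{2+\nu}$ and $0<\varepsilon\le B/2$. Some rule satisfying a.Det reaches accuracy $\varepsilon$ on every function satisfying f.CH in $\mathcal O\big((B/\varepsilon)^{1/(1+\nu)}\log(B/\varepsilon)\big)$ iterations, with a constant depending only on $\eta$.*

*Proof.* We have $|f(x_k+s)-m_k(s)|\le L\|s\|^{2+\nu}$. Take $\Delta_0=D$, so that $\mathrm{pred}_0\ge f(x_0)-f^\star-B$. Whether or not this step is accepted, $f(x_1)-f^\star\le2B/(1-\eta)$.

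Afterwards use the constant radius given by $L\Delta^{1+\nu}=(1-\eta)\varepsilon/(8D)$. While $f(x_k)-f^\star>\varepsilon$, comparison with a step towards a minimiser gives
$$\mathrm{pred}_k\ge\frac{\Delta}{2D}(f(x_k)-f^\star)-L\Delta^{2+\nu}\ge\frac{\Delta}{4D}(f(x_k)-f^\star).$$
Hence $\rho_k\ge(1+\eta)/2$, and the error is multiplied by at most $1-\Delta/(8D)$. ∎

**Corollary 3.3** (Optimal exponent). *Let $0<\nu\le1/\sqrt2$, and fix $L$, $D$ and $\eta$. Under f.CH and in unrestricted dimension, the smallest worst-case iteration count of Algorithm 1 over all rules satisfying a.Det is $\varepsilon^{-1/(1+\nu)+o(1)}$.*

*Proof.* Combine Theorem 3.1 and Proposition 3.2. ∎

## 4 A family of convex objectives

The iterates will descend a long slope in a variable $t$. To limit the steps, we place a narrow peak of curvature at each iterate. Convexity makes this costly, because every peak uses up part of the slope.

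We recover the slope with auxiliary variables. The peaks are slightly tilted, so a long step also moves the iterate sideways. This displacement switches off old peaks and switches on higher ones, which push the iterate further sideways. A rule must therefore either take many short steps or activate peaks that force short steps.

### 4.1 Scales and levels

Put $\mu=1+1/\nu\ge2$ and
$$z=\max\Big\{0,\frac{1+2\mu-\mu^2}{(\mu+1)(2\mu+1)}\Big\},\qquad\text{so that}\qquad r(\nu)=\frac{1+\nu}{1-z}.$$
Fix a large integer $n$. For a large integer $M$, define the following.

- The *scales* are $b_g=M^{2n-2g}$, and $R=M^2b_0$. Let $d=b_{\bar g}$ be the smallest scale that is at least $M^{50}R^z$.
- The *levels* are $F_i=M^{i-\ell-4}$ for $0\le i\le\ell$. Here $\ell$ is the largest integer for which $F_0\ge F_*:=R^{(z(\mu+1)-1)/\mu}$.
- We put $\delta_i=M^{-40}F_i^2$ and $\Lambda=16(\ell+1)$.

The integers $\bar g$ and $\ell$ do not depend on $M$. They are positive for large $n$, since $z(\mu+1)\le1/5$. We take $M$ to be a multiple of $\Lambda$. We have
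$$R^{-1/2}\le F_0\le MF_*,\qquad F_i^\mu\le R^{z(\mu+1)}F_i^{2+1/\mu}. \tag{4.1}$$
The last inequality is immediate if $\mu\ge2+1/\mu$. Otherwise it holds with equality for $F_*$, and $F_i\ge F_*$.

Constants written $C$ or $C_1$ depend only on $n$ and $\nu$. We use two small constants: $\beta=1/(40C_1)$, with $C_1\ge1$ from (5.1), and $\theta>0$, chosen sufficiently small in terms of $n,\nu,\beta$. The symbols $\lesssim$ and $o(\cdot)$ refer to $M\to\infty$ with $n,\nu,\beta,\theta$ fixed.

**Nodes.** A node of generation $g$ is an interval $K=[\alpha_K,\alpha_K+4b_K)$ with $b_K=b_g$. The root is $[0,4b_0)$. If $g<\bar g$, the $M^2/4$ children of $K$ tile $[\alpha_K+b_K,\alpha_K+2b_K)$. The parent of $K$ is $K^-$, and the root has a formal parent of scale $R$.

There is one variable $y_K$ for each node. We write $x=(t,(y_K))$ for points and $s=(\sigma,(s_K))$ for steps. Let $V_K$ be the coordinate subspace of $t$ and the $y_I$ with $I\supseteq K$. Its dimension is at most $\bar g+2$.

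**Switches.** Call $K$ *gated* at level $i$ if $i\ge1$ and $F_ib_K^\mu\ge1$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac12]$ and equals $1$ exactly on $[1,\infty)$. If $K$ is gated at level $i$, put
$$\pi_{K,i}=\chi\Big(\frac{y_K}{F_ib_K}\Big)\prod_{J\text{ later sibling of }K}\Big(1-\chi\Big(\frac{y_J}{F_ib_K}\Big)\Big).$$
Otherwise put $\pi_{K,i}=1$. Over a family of gated siblings, the $\pi_{K,i}$ sum to at most $1$. Set
$$\Pi_{K,i}=\prod_{I\supseteq K}\pi_{I,i}.$$

For $i\ge1$, let $b_{K,i}$ be the scale of the smallest node containing $K$ that is gated at level $i$. Such a node exists because the root is gated. If $K$ itself is not gated, then $b_{K,i}\le M^2F_i^{-1/\mu}$.

For $K$ of generation $g$, define
$$a_K=\frac1{Mb_K},\qquad q_K=\Lambda^g\frac{b_K}d,\qquad \omega_{K,i}=\frac{2\Lambda M^6F_i}{b_K}+\frac1R,$$
$$\kappa_{K,0}=0,\qquad \kappa_{K,i}=\frac{\theta^{g+1}\delta_i}{b_{K,i}}\quad(i\ge1).$$
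For the formal parent of the root, put $\Pi=1$ and $\kappa=\delta_i/R$. Note that $\omega_{K,i}\le F_i$.

### 4.2 The function attached to a path

Let $x_0=0,x_1,\dots,x_k$ have increasing first coordinates $t_j$, with $k+1\le b_0/d$. Interpolate these points linearly to obtain a curve $x(t)=(t,y(t))$, with $y$ constant outside $[0,t_k]$.

**Definition 4.1.** The path is *regular* if, for every node $K$:

- (i) $y_K(t)=0$ for $t\le\alpha_K$;
- (ii) $y_K$ is $\frac12$-Lipschitz on $K$;
- (iii) $|y_K(t)|\le\beta\big(b_K+2(t-\alpha_K)\big)$ for $t\ge\alpha_K$.

Fix a regular path. For a finite set $S$, let
$$\mathrm{peak}_\omega(t;S)=\big(\omega^{1/\nu}-\operatorname{dist}(t,S)\big)_+^\nu.$$
This function equals $\omega$ on $S$. Its Hölder seminorm is at most $1$, and its integral is at most $2|S|\omega^\mu$.

Let $S_K$ consist of the first $q_K$ of the $t_j$ that lie in $K$, or of all of them if there are fewer. Define
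$$w_{K,i}(t)=\min\Big\{\operatorname{dist}\big(t,\mathbb R\setminus[\alpha_K,\alpha_K+3b_K]\big)^\nu,\ \ \kappa_{K,i}+\mathrm{peak}_{\omega_{K,i}}(t;S_K)\Big\}.$$

For $I\supseteq K$, the maps $t\mapsto t\pm y_I(t)$ have slopes in $[\frac12,\frac32]$ up to the end of $I$. Let $\psi_I^\pm$ be the convex function that vanishes near $-\infty$ and satisfies
$$(\psi_I^\pm)''\big(t\pm y_I(t)\big)=w_{K,i}(t)\qquad(t\in K),$$
with zero second derivative elsewhere. We omit its dependence on $(K,i)$ from the notation. Put
$$G_{K,i}(x)=\sum_{I\supseteq K}\Big[\frac{1+\beta}2\psi_I^-(t-y_I)+\frac{1-\beta}2\psi_I^+(t+y_I)\Big].$$

Let $\zeta_K\in[0,1]$ be a smooth radial cutoff in the variables of $V_K$, obtained by rescaling a fixed profile. It is centred at $x(\alpha_K)$, equals $1$ within radius $b_{K^-}/8$, and vanishes beyond radius $b_{K^-}/4$. Put $U_{K,i}=\zeta_KG_{K,i}$.

Finally, let $\omega_*=2\Lambda/b_0$, and let $\psi_*$ vanish near $-\infty$, with $\psi_*''=\mathrm{peak}_{\omega_*}(\,\cdot\,;\{t_0,\dots,t_k\})$. The function attached to the path is
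$$f(x)=-t+\frac{t^2}{2R}+\frac12\sum_Ka_Ky_K^2+\psi_*(t)+P(x),\qquad P=\sum_{K,i}\Pi_{K,i}U_{K,i}. \tag{4.2}$$

**Lemma 4.2.** *Extending a regular path to a longer regular path does not change $f$, $\nabla f$ or $\nabla^2f$ at the existing points. Moreover, if $K$ is the root or $t\in K^-$, then*
$$s^\top\nabla^2G_{K,i}(x(t))\,s=w_{K,i}(t)\sum_{I\supseteq K}(\sigma^2-2\beta\sigma s_I+s_I^2). \tag{4.3}$$

*Proof.* Appending $x_{k+1}$ changes neither the curve nor any $w_{K,i}$ on $(-\infty,t_k]$. Indeed, if $t_{k+1}$ joins $S_K$, then either $t_k\in S_K$ or $t_k<\alpha_K$. Similarly, $\psi_*$ is unchanged on this half-line.

Let $j\le k$. If $t_j\le\alpha_K$, then $G_{K,i}$ and its first two derivatives vanish at $x_j$ for both paths. If $t_j>\alpha_K$, then $\zeta_K$ is unchanged. In that case $\psi_I^\pm$ is unchanged up to $t_k\pm y_I(t_k)$ when $t_k\in K$, and everywhere when $t_k$ lies beyond $K$. This proves the first claim.

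For (4.3), only the terms with $I=K$ and $t\ge\alpha_K+4b_K$ need checking. By (iii), their arguments are at least $\alpha_K+(4-9\beta)b_K$. The functions $\psi_K^\pm$ are affine beyond $\alpha_K+(3+7\beta)b_K$, so these terms contribute nothing. ∎

### 4.3 Convexity and smoothness

Fix any point $x$, not necessarily on the path. We use the following terms.

- A node $K$ is *active* if $x\in\operatorname{supp}\zeta_K$.
- $\mathcal C$ is the chain of nodes containing $t$.
- $\mathcal A$ consists of the root and the children of the nodes in $\mathcal C$. Thus $|\mathcal A|\lesssim M^2$.
- $j(J)$ is the largest level $i$ at which $J$ is not gated or $y_J>F_ib_J/2$.
- $\mathcal T$ is the set of $J\in\mathcal A$ that are gated at level $j(J)$ and satisfy $y_J<F_{j(J)}b_J$.

Active nodes belong to $\mathcal A$, and their terms involve only $t$ and the $y_J$ with $J\in\mathcal A$. For $K\subseteq J$ and $i>j(J)$, the switch $\Pi_{K,i}$ vanishes at $x$ with all its derivatives. The switch of an active node can have a nonzero derivative in $y_J$ only if $J\in\mathcal T$ and its level is $j(J)$.

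Suppose a child $K$ of $I$ is active. Then $\zeta_I=1$ near $x$. Each argument $t\pm y_{I'}$ of $G_{I,i}$ is within $\sqrt2\,b_I/4$ of its value at $x(\alpha_K)$. It is therefore attained on the path at a time within $0.71\,b_I$ of $\alpha_K$, where $w_{I,i}\ge\kappa_{I,i}$. Hence
$$w_{I,i}(t)\ge\kappa_{I,i},\qquad s^\top\nabla^2G_{I,i}(x)\,s\ge\tfrac12\kappa_{I,i}\|s_{V_I}\|^2. \tag{4.4}$$

Put $Z_{K,i}=\Pi_{K,i}(\nabla^2U_{K,i}-\zeta_K\nabla^2G_{K,i})$, which acts only on $V_K$. With $e_J$ the unit vector of $y_J$, the product rule gives
$$\nabla^2P=\sum_{K,i}\Pi_{K,i}\zeta_K\nabla^2G_{K,i}+\sum_{K,i}Z_{K,i}+E, \tag{4.5}$$
$$E=\sum_{J\in\mathcal T}(e_Jv_J^\top+v_Je_J^\top)+\sum_{J,J'\in\mathcal T}c_{JJ'}e_Je_{J'}^\top,$$
where $v_J=\sum_{K,i}\partial_J\Pi_{K,i}\,\nabla U_{K,i}$ and $c_{JJ'}=\sum_{K,i}U_{K,i}\,\partial_J\partial_{J'}\Pi_{K,i}$.

**Lemma 4.3.** *The following bounds hold at every point.*

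- *(a) $|U_{K,i}|\lesssim\delta_ib_{K^-}$, $\ \|\nabla U_{K,i}\|\lesssim\delta_i$ and $\|Z_{K,i}\|\lesssim\delta_i/b_{K^-}$.*
- *(b) $\sum_K\|Z_{K,0}\|\le M^{-40}/R$. For $i\ge1$ and every node $I$, $\ \sum_{K^-=I}\|Z_{K,i}\|\le C\theta\,\Pi_{I,i}\kappa_{I,i}$.*
- *(c) For $J\in\mathcal T$ and $i=j(J)$,*
$$\|v_J\|\lesssim M^{-38}\frac{F_i\,\Pi_{J^-,i}}{b_J},\qquad |c_{JJ'}|\lesssim\frac{M^{-36}}{\max\{b_J,b_{J'}\}}.$$
*Also $c_{JJ'}=0$ unless $j(J')=i$.*
- *(d) $|\partial_JP|\lesssim M^{-36}F_{j(J)}$ and $|\partial_tP|+\psi_*'\lesssim M^{-36}$.*

*Proof.* The peaks in $w_{K,i}$ have total mass $\lesssim b_K\omega_{K,i}^\mu/d$. Since $\mu\ge2$, $d\ge M^{50}$ and $F_0^2\ge1/R$,
$$\frac{\omega_{K,i}^\mu}d\lesssim\frac{M^{12}F_i^2}{b_K^2d}+\frac1{R^2d}=o\Big(\frac{\delta_i}{b_K}\Big).$$
We also have
$$\frac{\omega_{K,i}^\mu}d\lesssim\frac{(M^6F_i)^\mu}{d^{\mu+1}}+\frac1{R^2d}\le M^{-50-44\mu}R^{-z(\mu+1)}F_i^\mu+M^{-50}R^{-2}.$$
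By (4.1), the right side is $\lesssim M^{-50}/R$ for $i=0$. For $i\ge1$ and $K$ not gated, it is $o(\delta_i/b_{K,i})$, by (4.1) and $b_{K,i}\le M^2F_i^{-1/\mu}$. Consequently
$$\int w_{K,0}\lesssim\min\{\delta_0,\ M^{-50}b_K/R\},\qquad \int w_{K,i}\le4\kappa_{K,i}b_K\le4\delta_i\quad(i\ge1).$$

Now $\|\nabla G_{K,i}\|\le C\int w_{K,i}$, and $G_{K,i}$ vanishes at the centre of $\zeta_K$. This gives (a), and more precisely
$$\|Z_{K,i}\|\le\frac{C\,\Pi_{K,i}}{b_{K^-}}\int w_{K,i}.$$
Summing over the active nodes proves (b) for $i=0$. For $i\ge1$, it remains to check that
$$\sum_{K^-=I}\Pi_{K,i}\kappa_{K,i}b_K\le\theta\,\Pi_{I,i}\kappa_{I,i}b_I.$$
For gated children this follows from $\kappa_{K,i}b_K=\theta\kappa_{I,i}b_I$ and $\sum\pi_{K,i}\le1$. Otherwise it follows from $\kappa_{K,i}=\theta\kappa_{I,i}$ and $\sum b_K\le b_I$.

Finally, $|\partial_J\Pi_{K,i}|\lesssim\Pi_{J^-,i}/(F_ib_J)$ and $|\partial_J\partial_{J'}\Pi_{K,i}|\lesssim1/(F_i^2b_Jb_{J'})$. The switch $\Pi_{K,i}$ depends on $y_J$ only if $b_K\le b_J$. Summing over the $\lesssim M^2$ active nodes, and using (a) and $\psi_*'\lesssim1/b_0$, gives (c) and (d). ∎

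Write $\|s\|_a^2=\sigma^2/R+\sum_Ka_Ks_K^2$. Then $\|s\|_a^2\ge\|s\|^2/R$.

**Proposition 4.4.** *At every point, $s^\top\nabla^2P\,s\ge-o(1)\|s\|_a^2$, and hence $s^\top\nabla^2f\,s\ge\frac12\|s\|_a^2$. Moreover, $\|\nabla^2f\|\le M^5$ and $[\nabla^2f]_\nu\le M^5$.*

*Proof.* Let $X=\sum_{I,i}\Pi_{I,i}\kappa_{I,i}\|s_{V_I}\|^2$, where $I$ ranges over the nodes with an active child. By (4.4), the first sum in (4.5) contributes at least $X/2$. For a child $K$ of $I$ we have $\|s_{V_K}\|^2=\|s_{V_I}\|^2+s_K^2$. By Lemma 4.3(a,b), the second sum therefore contributes at least $-C\theta X-o(1)\|s\|_a^2$.

Consider $E$. Let $v_J\ne0$, $i=j(J)$ and $\varkappa=\Pi_{J^-,i}\kappa_{J^-,i}$. Either $J$ is the root, or $J^-$ has an active child. The vector $v_J$ involves only $t$, the strict ancestors of $J$, and nodes $K$ with $b_K\le b_J$. For the last kind, $a_K\ge\varkappa$. Hence
$$\varkappa\,(v_J^\top s)^2\le\|v_J\|^2\,(X+\|s\|_a^2).$$
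Lemma 4.3(c) gives $\|v_J\|^2\lesssim M^{-33}a_J\varkappa$ and $|c_{JJ'}|\lesssim M^{-35}\sqrt{a_Ja_{J'}}$. Since $|\mathcal T|\lesssim M^2$, we get $|s^\top Es|=o(X+\|s\|_a^2)$. The first claim follows for small $\theta$.

For smoothness, consider one term $\Pi U$ of level $i$. We have $\|\nabla^2U\|\lesssim F_i$ and $[\nabla^2U]_\nu\lesssim1$, which settles $i=0$. For $i\ge1$, put $b=b_{K,i}$ and $\varrho=F_ib/M^2$. Then $\|\nabla^k\Pi\|\lesssim\varrho^{-k}$ and $[\nabla^k\Pi]_\nu\lesssim\varrho^{-k-\nu}$ for $k\le2$. Interpolation gives $[U]_\nu\lesssim M^2\delta_ib\varrho^{-\nu}$ and $[\nabla U]_\nu\lesssim F_i$. By the product rule,
$$[\nabla^2(\Pi U)]_\nu\lesssim1+F_i\varrho^{-\nu}+F_i\varrho^{-1}+M^2\delta_ib\varrho^{-2-\nu}\lesssim M^2+(F_ib^\mu)^{-\nu}\lesssim M^2.$$
The last step uses the definition of gating. Likewise $\|\nabla^2(\Pi U)\|\lesssim1$. Only $\lesssim M^2$ terms are active at either of any two points, which proves the second claim. ∎

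## 5 Dynamics of a single step

Let $x$ be the last point of a regular path, with $t<2b_0$. For $J\in\mathcal A$, define
$$T_J=\sum_{K\in\mathcal C,\ K\subseteq J}\ \sum_i\Pi_{K,i}w_{K,i}(t),\qquad \Omega=\frac1R+\omega_*+\sum_{J\in\mathcal C}T_J,$$
$$\Theta_j=\frac1R+\sum_{K\in\mathcal C}\sum_{i\le j}\Pi_{K,i}w_{K,i}(t)\ \le\ \Omega.$$
Thus $T_J=0$ for $J\notin\mathcal C$. For $J\in\mathcal C$, bounding the contributions of the strict ancestors of $J$ gives
$$\Omega\le C_1\Big(T_J+\frac1{b_J}\Big),\qquad \Theta_j\le T_J+C\Big(\frac{M^6F_j}{b_J}+\frac1R\Big). \tag{5.1}$$

For $\lambda\ge0$, let $s=-(\nabla^2f(x)+\lambda I)^{-1}\nabla f(x)$ and $h=1/(\lambda+\Omega)$. By (4.3) and (4.5), this linear system reads
$$\frac\sigma h=1+\beta\sum_{J\in\mathcal C}T_Js_J+\epsilon_t, \tag{5.2}$$
$$A_Js_J=\beta T_J\sigma-a_Jy_J+\epsilon_J,\qquad A_J:=\lambda+a_J+T_J. \tag{5.3}$$
Here $\epsilon=-\nabla P-(\sum Z_{K,i}+E)s$, with the additional term $-t/R-\psi_*'$ in $\epsilon_t$.

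If $J\notin\mathcal A$, then $s_J=-a_Jy_J/(\lambda+a_J)$. If $\alpha_J\ge t$, then $s_J=0$. Indeed, in that case $y_J=0$, the switches are flat in $y_J$, and the $G_{K,i}$ with $K\subseteq J$ vanish to second order at $x$.

### 5.1 Every radius keeps the path regular

**Lemma 5.1.** *For every $\lambda\ge0$, we have $|\sigma-h|\le3\beta h$, and appending $x+s$ preserves (i)–(iii). Moreover,*
$$|\sigma|\le2h,\qquad |s_J|\le2h\quad(J\in\mathcal C),\qquad |s_J|\le2h+b_{J^-}\quad(J\in\mathcal A\setminus\mathcal C). \tag{5.4}$$
*For $J\in\mathcal A$ and $j=j(J)$,*
$$|\epsilon_J|\le\tfrac18\beta T_Jh+M^{-13}\big(\Theta_jh+F_j+F_jh/b_J\big). \tag{5.5}$$

*Proof.* As $\lambda\to\infty$, we have $s/h\to-\nabla f(x)$, so (5.4) holds for large $\lambda$. We show that (5.4) implies all the other claims, and that it then holds strictly. By continuity it holds for every $\lambda\ge0$.

*Step 1: the error terms.* Define
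$$\xi_j=\max_{J\in\mathcal T,\ j(J)\le j}\ \frac{\big(|s_J|-M^{-20}F_{j(J)}h\big)_+}{b_J},$$
with $\xi_j=0$ if there is no such $J$. Let $J'\in\mathcal T$ have level $i=j(J')\le j$ and $v_{J'}\ne0$. Lemma 4.3(c) and (4.4) give
$$\|v_{J'}\|\,|s_{J'}|\lesssim M^{-16}\Pi_{J'^-,i}\,\kappa_{J'^-,i}\,h+M^{-38}\xi_j\le M^{-16}\Theta_jh+M^{-38}\xi_j. \tag{5.6}$$

Fix $J\in\mathcal A$ and $j=j(J)$. The contributions to $\epsilon_J$ are as follows.

- The gradient contributes $\lesssim M^{-36}F_j$.
- Only the $Z_{K,i}$ with $K\subseteq J$ and $i\le j$ enter row $J$. By (5.4) and Lemma 4.3(a,b), they contribute at most $C\theta T_Jh$, plus a term $\lesssim\delta_jh/b_J+M^2\delta_j+M^{-40}h/R$.
- The sum $\sum_{J'}(v_{J'})_J\,s_{J'}$ involves only levels $j(J')\le j$. By (5.6), it is $\lesssim M^{-14}\Theta_jh+M^{-36}\xi_j$.
- If $J\in\mathcal T$, there are two further terms:
$$|v_J^\top s|\lesssim M^{-38}F_j\Big(\frac h{b_J}+M^2\Big),\qquad \sum_{J'}|c_{JJ'}s_{J'}|\lesssim M^{-34}\Big(\frac{M^{-20}F_jh}{b_J}+\xi_j\Big).$$

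Altogether,
$$|\epsilon_J|-C\theta T_Jh\lesssim M^{-36}F_j+M^{-38}F_jh/b_J+M^{-14}\Theta_jh+M^{-34}\xi_j. \tag{5.7}$$

Now take $J\in\mathcal T$ with $j(J)\le j$. Then $T_J\le\Theta_j$, $a_Jy_J\le F_j/M$ and $A_J\ge1/(Mb_J)$. By (5.3) and (5.7),
$$|s_J|\lesssim b_J\big(M\Theta_jh+F_j+M^{-33}\xi_j\big)+M^{-37}F_{j(J)}h.$$
Hence $\xi_j\lesssim M\Theta_jh+F_j$. Substituting this into (5.7) proves (5.5), for small $\theta$.

The same estimates with $j=\ell$, together with $\Omega h\le1$, give $|\epsilon_t|\le C\theta+o(1)\le\beta$. By (5.2), $|\sigma/h-1|\le3\beta$.

*Step 2: the new point.* The last term of (5.5) is at most $M^{-11}a_J(b_J+h)$. Thus (5.3) gives
$$s_J=\frac{a_J}{A_J}(u-y_J)+u',\qquad\text{with }|u|\le\beta b_J,\quad|u'|\le2\beta\sigma.$$
So $y_J+s_J$ is a convex combination of $y_J$ and $u$, plus $u'$. This preserves (iii). Coordinates outside $\mathcal A$ do not increase in absolute value, and (i) was checked before the lemma.

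For $J\in\mathcal C$, we have $|y_J|\le9\beta b_J$, and (5.1) gives $a_Jb_J/A_J\le C_1h$. Hence $|s_J|\le10\beta C_1h+2\beta\sigma\le\sigma/2$, which preserves (ii). For $J\in\mathcal A\setminus\mathcal C$, we get $|s_J|\le10\beta b_{J^-}+2\beta\sigma$. All the inequalities in (5.4) are therefore strict. ∎

### 5.2 Every step is accepted

**Lemma 5.2.** *For the function attached to the extended path, the step $s$ has ratio $\rho\ge1-o(1)$, uniformly in $\lambda\ge0$.*

*Proof.* Write $H=\nabla^2f(x)$, and let $m$ be the model at $x$. We have $\mathrm{pred}=\frac12s^\top Hs+\lambda\|s\|^2\ge\frac14\|s\|_a^2$. Also, $s$ minimises $m+\frac\lambda2\|\cdot\|^2$. Comparing with steps along the $t$-axis, where $\partial_tf=-1+o(1)$ and $H_{tt}\le2\Omega$, gives $\mathrm{pred}\ge h/5$.

With $\Phi=P+\psi_*$,
$$f(x+s)-m(s)=\int_0^1\big(\nabla\Phi(x+us)-\nabla\Phi(x)\big)^\top s\,du-\tfrac12s^\top\nabla^2\Phi(x)\,s.$$
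The last term is at most $o(\mathrm{pred})$ by Proposition 4.4. We split the integral by coordinates.

A node outside $\mathcal A$ contributes nothing: either $s_J=0$, or its parent has ended and $\Phi$ does not depend on $y_J$ along the segment. By Lemma 4.3(d), the variable $t$ and the nodes of $\mathcal A$ with $|s_J|\le4h$ contribute $o(h)$ in total.

Let $\mathcal S$ be the set of remaining nodes. By (5.4), each $J\in\mathcal S$ has already ended and satisfies $|s_J|\le2M^2b_J$. Along the segment, its strict descendants are inactive and $\psi_J^\pm$ is affine at the relevant arguments. Row $J$ of $\nabla^2\Phi$ therefore comes only from the $Z_{J,i}$ and from $E$.

By Lemma 4.3, the entries of this row are $\lesssim M^{-36}/b_J$; note that $(v_{J'})_J\ne0$ now requires $b_{J'}\ge b_J$. By symmetry, the entry for $J,J'\in\mathcal S$ is $\lesssim M^{-36}/\sqrt{b_Jb_{J'}}$. The contribution of $\mathcal S$ is thus $\lesssim M^{-30}(h+\|s\|_a^2)=o(\mathrm{pred})$. ∎

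### 5.3 Long steps move the iterate sideways

Let $i(K)$ be the largest level at which $K$ is not gated, and put $\hat y_K=\max\{y_K,\ F_{i(K)}b_K\}$.

**Lemma 5.3.** *Let $K\in\mathcal C$ and $h\le b_K$.*

- *(a) Suppose that $T_K\ge1/R$, and that either $h\le b_K/(2C_1)$ or $\beta T_Kh\ge8a_K\hat y_K$. Then*
$$s_K\ge\tfrac18\beta T_Kh^2-4C_1a_Kh\,\hat y_K. \tag{5.8}$$
- *(b) If $t<\alpha_K+F_{i(K)}b_K$, then $y_K+s_K\ge-3F_{i(K)}b_K$.*

*Proof.* By (5.1), (5.5) and $F_{j(K)}b_K\le2\hat y_K$,
$$|\epsilon_K|\le\tfrac15\beta T_Kh+\tfrac12a_K\hat y_K+M^{-12}h/R.$$
The last term can be absorbed if $T_K\ge1/R$. It can also be absorbed if $b_K\le\sqrt R$, since then $h/R\le F_0$. In both cases (5.3) gives
$$A_Ks_K\ge\tfrac12\beta T_Kh-2a_K\hat y_K. \tag{5.9}$$

For (a), we have $A_K\le2/h$. If $h\le b_K/(2C_1)$, then (5.1) also gives $1/A_K\le2C_1h$. Under either hypothesis, (5.8) follows from (5.9).

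For (b), we have $|y_K|\le F_{i(K)}b_K/2$. If $b_K>\sqrt R$, then $i(K)=j(K)=0$. Also $\zeta_K=1$ near $x$, and no strict descendant of $K$ is active. Hence $\epsilon_K=-\partial_KP$, and (5.9) holds by Lemma 4.3(d). In all cases, then, $s_K\ge-2F_{i(K)}b_K$. ∎

## 6 Counting the iterations

Consider a regular path generated by steps as in Section 5. We index $\sigma$, $h$ and $T_K$ by the iteration. A node $K$ of the path is:

- *sparse* if it contains at most $q_K$ of the $t_k$;
- *resolved* if every step whose interval $[t_k,t_{k+1}]$ meets $K$ has $\sigma_k\le b_K/\Lambda$;
- *crossed* if the path reaches $\alpha_K+2b_K$.

At an iterate in $K$, we say that $K$ is *armed at level $i$* if $\Pi_{K,i}=1$. The coordinates of later siblings vanish there. So this means that $y_I\ge F_ib_I$ for every $I\supseteq K$ gated at level $i$, and it implies that $K$ is armed at all lower levels.

**Lemma 6.1.** *Let $K$ be sparse, resolved and crossed. Suppose that $K^-$ is armed at level $i$ at every iterate in $K$. Then $i<\ell$, and*
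$$\sum_{t_k\in K}T_{K,k}\,\sigma_k^2\gtrsim M^2F_ib_K. \tag{6.1}$$

*Proof.* We use induction from the last generation towards the root. Write $b=b_K$ and $\alpha=\alpha_K$. Split $[\alpha+b,\alpha+2b)$ into $\ell+1$ equal *blocks*, numbered $0,\dots,\ell$.

*Step 1.* We claim that if $K$ is armed at level $l$ at every iterate of a block, then $l<\ell$ and
$$\sum_{t_k\in\text{block}}T_{K,k}\,\sigma_k^2\gtrsim M^2F_lb. \tag{6.2}$$
Since $K$ is sparse, $T_{K,k}\ge\omega_{K,l}$ at these iterates.

Suppose that some step starting in the block has $\sigma_k>b/(\Lambda M^2)$. That step alone gives (6.2). Also $l<\ell$, because $l=\ell$ would imply $\sigma_k\le2/\omega_{K,\ell}\le b/(\Lambda M^2)$.

Suppose that there is no such step. As $K$ is resolved, the block then contains $\gtrsim M^2$ iterates. This is impossible in the last generation, where $q_K=\Lambda^{\bar g}$.

In any other generation, the second half of the block contains $2M^2/\Lambda$ children, all resolved and crossed. Each has budget $\Lambda q_K/M^2$, so at most $M^2/\Lambda$ of them fail to be sparse. Apply the induction hypothesis at level $l$ to the sparse ones. Since $T_K\ge T_J$ for $J\subseteq K$, summing proves the claim.

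*Step 2.* If $i\le i(K)$, then $K$ is armed at level $i$ throughout, and Step 1 finishes the proof. Assume that $i>i(K)$, and put $y_0=F_{i(K)}b$.

Let $k_0$ be the first index with $t_{k_0}\ge\alpha+y_0$. Since $K$ is resolved, $t_{k_0}<\alpha+b$. By Lemma 5.3(b), or because $y_K$ has not yet moved, $y_K\ge-3y_0$ at this iterate.

Consider a step $k\ge k_0$ with $t_k<\alpha+2b$. Let $l\in[i(K),i]$ be the largest level, up to $i$, at which $K$ is then armed. We have $t_k-\alpha\ge F_lb$, by the choice of $k_0$ if $l=i(K)$, and by (ii) otherwise. Since $(F_lb)^\nu\ge F_l\ge\omega_{K,l}$, it follows that
$$T_{K,k}\ge\omega_{K,l}\ge1/R.$$

If $h_k\le b/(2C_1)$, then (5.8) holds. Otherwise $T_{K,k}h_k\gtrsim M^6F_l$, and there are two cases.

- If $l<i$, then $a_K\hat y_K\le F_{l+1}/M=F_l$. So (5.8) holds again.
- If $l=i$, this step alone gives (6.1). Moreover, $T_{K,k}h_k\le1$ and $M^6F_\ell=M^2$ imply $i<\ell$, and the proof is complete.

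We may therefore assume that (5.8) holds at all these steps.

*Step 3.* Put $u_k=y_K(t_k)+4y_0$, so that $u_{k_0}\ge y_0$. As long as $u_k\ge y_0/2$, we have $\hat y_K\le2u_k$, and hence
$$u_{k+1}\ge(1-8C_1a_Kh_k)\,u_k+\tfrac18\beta T_{K,k}h_k^2.$$
Over these steps, $\sum a_Kh_k\lesssim1/M$. Unrolling the recursion gives
$$u_k\ge\frac{y_0}2+\frac\beta{16}\sum_{k_0\le k'<k}T_{K,k'}h_{k'}^2.$$

The node $K$ is armed at level $i(K)$ in block $i(K)$. Suppose that it is armed at level $l<i$ in block $l$. By (6.2) and the last display, $u_k\gtrsim M^2F_lb$ in all later blocks. For large $M$, this gives $y_K\ge F_{l+1}b$ there. So $K$ is armed at level $l+1$ in block $l+1$.

Continuing in this way, $K$ is armed at level $i$ in block $i$. Step 1 then proves the lemma. ∎

*Proof of Theorem 3.1.* Given $N$, let $M$ be the smallest multiple of $\Lambda$ such that $b_0/d=M^{2\bar g}\ge N+1$. Then $M^{2\bar g}/N\to1$ as $N\to\infty$. The dimension $1+\sum_{g\le\bar g}(M^2/4)^g$ is therefore at most $N$ for large $N$.

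The objective presented to the algorithm is
$$\tilde f(x)=\frac{LD^{2+\nu}}{M^5(3R)^{2+\nu}}\,f\Big(\frac{3R}Dx\Big).$$
This scaling is fixed in advance, so the given rule induces a deterministic rule for $f$.

Start with the path consisting of $x_0=0$. Given $x_0,\dots,x_k$ with $k<N$ and $t_k<2b_0$, answer the query at $x_k$ using (4.2). The rule returns a radius, and the resulting step satisfies (2.1). Append $x_k+s_k$ to the path.

By Lemma 5.1, the path remains regular. By Lemma 4.2, all earlier answers remain correct. By Lemma 5.2, $\rho_k\ge\eta$ when $M$ is large. The final path is thus a run of Algorithm 1 on the single function attached to it.

The root is sparse, because $N+1\le b_0/d$. It is resolved, because $\sigma_k\le2/\omega_*=b_0/\Lambda$. Its formal parent is armed at level $\ell$. By Lemma 6.1, the root cannot be crossed. The construction therefore runs for $N$ steps, and $t_N<2b_0$.

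We have $f(x)\ge-t+\|x\|^2/(2R)$ and $f(0)\le1$. Hence the initial level set lies in the ball of radius $3R$, and $f(0)-f^\star\le R$. At the point $(R,0)$, no node is active and $\psi_*(R)\lesssim M^2$, so $f^\star\le-R/3$. As $f(x_N)\ge-2b_0$, we get $f(x_N)-f^\star\ge R/4$.

By Proposition 4.4, $\tilde f$ satisfies f.CH and the two additional bounds in the theorem. Its error after $N$ iterations is at least
$$\frac{LD^{2+\nu}}{108\,M^5R^{1+\nu}}.$$
Finally, $N\gtrsim b_0/d\ge M^{-54}R^{1-z}$ and $M=R^{1/(2n+2)}$. Therefore
$$M^5R^{1+\nu}\lesssim N^{r_n},\qquad r_n=\frac{1+\nu+5/(2n+2)}{1-z-54/(2n+2)}.$$
Since $r_n\to r(\nu)$, it suffices to fix $n$ with $r_n<r(\nu)+\gamma$ and then take $N$ large. ∎

## 7 Consequences for individual mechanisms

**Radius rules.** With exact Hessians, exact steps and the acceptance test of Algorithm 1, all five families of [14] satisfy a.Det: fixed-factor, step-driven, retrospective, criticality-anchored and gradient-scaled. So does any deterministic combination of them, with any adaptive tuning of their radius parameters. None improves on the classical exponent when $\nu\le1/\sqrt2$.

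**Regularised Newton methods.** On our examples, a step $-(H_k+\lambda_kI)^{-1}g_k$ with $\lambda_k\ge0$ solves the subproblem whose radius is its own length. Theorem 3.1 therefore covers every deterministic choice of $\lambda_k$ from the same information, provided that steps with $\rho_k\ge\eta$ are accepted. This includes gradient regularisation [10] and exactly solved cubic regularisation [13], with arbitrary deterministic weights. It also includes the adaptive cubic method [4] with exact Hessians and exact steps, whose acceptance ratio is at least $\rho_k$ on descent steps.

Table 1 summarises the exponents.

*Table 1. Exponents $a$ in complexity bounds of order $\varepsilon^{-a+o(1)}$.*

| Smoothness | General second-order lower bound [2, 7] | Lower bound for deterministic radius rules | Classical update [15] |
|---|---|---|---|
| $0<\nu\le1/\sqrt2$ | $\frac2{4+3\nu}$ | $\frac1{1+\nu}$ | $\frac1{1+\nu}$ |
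| $1/\sqrt2<\nu<1$ | $\frac2{4+3\nu}$ | $\frac{4\nu+3}{(2\nu+1)(3\nu+2)}$ | $\frac1{1+\nu}$ |
| $\nu=1$ | $\frac27$ | $\frac7{15}$ | $\frac12$ |

## 8 Conclusion

For the exact Newton trust-region method on convex problems, deterministic radius design cannot improve the classical complexity exponent when $\nu\le1/\sqrt2$. For Lipschitz continuous Hessians, it can improve that exponent by at most $1/30$. We have not determined the optimal exponent for $\nu>1/\sqrt2$.

The result is asymptotic: the threshold $N_0$ is very large, and the dimension grows with $N$. The construction also places curvature exactly at the iterates, and it relies on accurate steps being accepted. It therefore does not cover randomised radii, acceptance thresholds tending to one, or searches that discard accurate trial points.
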